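# Constant Noise per Node Makes Logarithmic-Dimensional Weisfeiler-Lehman Complete for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of link predictors is usually measured on worst-case graphs, where separating all non-isomorphic links requires Weisfeiler-Lehman (WL) tests of linear dimension. The graph that a link predictor receives, however, is random, because some of its links have been held out. We show that a constant amount of randomness per node removes the worst case. Consider any random graph on $n$ nodes with independent edges, in which every degree has variance at least an absolute constant. Edge probabilities are otherwise arbitrary and may equal $0$ or $1$. With high probability, the WL test of dimension $O(\log n)$ identifies every link up to isomorphism, and a combinatorial algorithm computes a canonical labeling in polynomial time. Both the variance condition and the dimension are optimal up to constant factors. When the variances reach $(1+\varepsilon)\ln n$, three rounds of $1$-WL separate all nodes, and this threshold is sharp. These results extend the smoothed analysis of graph isomorphism from uniform perturbations to arbitrary independent noise.

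## 1 Introduction

A link predictor assigns a score to a pair of nodes in an observed graph. Graph neural networks (GNNs) based on $1$-WL compute this score from two node representations, and can therefore confuse links with different structural roles. The labeling trick (Zhang & Chen, 2018; Zhang et al., 2021) reduces the problem by marking the target pair. Hu et al. (2022) instead pass messages between node pairs, and compare the link discriminating power of four two-dimensional tests.

These works approach one goal: an efficiently computable representation that is equal for two links exactly when they are isomorphic. On arbitrary graphs, computing such a representation is as hard as graph isomorphism, and no WL test of sublinear dimension provides one (Cai et al., 1992).

The input of a link predictor is not arbitrary, though. In the experiments of Hu et al., a random $15\%$ of the edges is withheld before the model sees the graph. Their separating examples, in contrast, depend on exact symmetry or regularity. This raises the question of how much of the WL hierarchy survives the way in which link prediction instances are produced.

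In this paper, we answer the question for every random graph with independent edges. The relevant parameter is $\sigma$, the smallest variance of a node degree. When $\sigma$ is a small constant, linear dimension can still be necessary. Once $\sigma$ exceeds an absolute constant, dimension $O(\log n)$ suffices and complete link representations can be computed in polynomial time. From $\sigma=(1+\varepsilon)\ln n$ on, three rounds of $1$-WL separate all links of the graph.

The middle statement is our main theorem. Anastos et al. (2025) obtained polynomial-time canonical labeling when every pair of an arbitrary graph is flipped with the same probability $p\in[100/n,1/2]$. Their proof uses the expansion of the random perturbation. In our setting the noisy pairs may lie inside the given graph, form disjoint cliques of constant size, or all meet a fixed set of hubs.

## 2 Limitations of worst-case analysis for link prediction

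All graphs are simple and undirected. We write $H=(V,E,l)$ for a graph with node set $V=[n]$ and node labeling $l$, and $N(x)$ for the neighborhood of $x$. A *link* is an ordered pair of nodes, adjacent or not. Two links are *isomorphic* if a label-preserving isomorphism of their graphs maps one to the other.

### 2.1 Observed graphs are random

Worst-case analysis lets an adversary choose the observed graph. We let the adversary choose only its edge probabilities.

**Definition 2.1 (Noise level).** Let $H$ contain each pair $xy$ independently with probability $p_{xy}\in[0,1]$. Its *noise level* is
$$\sigma=\min_x\operatorname{Var}(\deg x)=\min_x\sum_{y\ne x}p_{xy}(1-p_{xy}).$$

### 2.2 Sources of noise

The definition covers the following models.

- **Held-out links.** Let $G_q$ be obtained from a graph $G$ by deleting each edge independently with probability $q$. If $G$ has minimum degree $\delta$, then $\sigma=\delta q(1-q)$. For a regular graph and $q\le1/2$, constant noise means a constant expected number of held-out links per node.
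- **Uniform perturbation.** Flipping every pair of a fixed graph with probability $p$ gives $\sigma=(n-1)p(1-p)$.
- **Latent variable models.** Block models and graphon models have independent edges once the latent variables are fixed.
- **Random node features.** Giving each node of a fixed graph $b\le n$ fair random bits is equivalent to joining it at random to $b$ new nodes with private labels. Here $\sigma=b/4$.

## 3 Weisfeiler-Lehman tests and link dimension

The $1$-WL test starts from $c^{(0)}=l$ and sets
$$c^{(t+1)}(x)=\big(c^{(t)}(x),\{\!\!\{c^{(t)}(y):y\in N(x)\}\!\!\}\big).$$
Its stable partition is *equitable*: nodes in the same class have equally many neighbors in every class.

For $k\ge2$, the folklore test $k$-FWL colors $k$-tuples, starting from their labeled isomorphism types. An update appends to the color of a tuple the multiset, over $z\in V$, of the lists of $k$ colors obtained by substituting $z$ at each position. A link $(u,v)$ is represented by $(u,v,\dots,v)$.

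We use the logical characterization of this test (Cai et al., 1992; Hella, 1996). Two tuples are $k$-FWL-indistinguishable if and only if they satisfy the same formulas of first-order logic with counting quantifiers and $k+1$ variables. We write this as $(H,\bar s)\equiv(H',\bar s')$. The relation has the *extension property*: if it holds and $|\bar s|\le k$, there is a bijection $g:V\to V'$ with $(H,\bar s,x)\equiv(H',\bar s',g(x))$ for all $x$.

**Definition 3.1 (Link dimension).** The *link dimension* of $H$ is the least $k\ge2$ such that, whenever a link of $H$ is $k$-FWL-indistinguishable from a link of any graph $H'$, the two links are isomorphic.

**Definition 3.2 (Canonical labeling).** A *canonical labeling algorithm* orders the nodes of every labeled graph so that isomorphic graphs become identical after reordering.

A canonical labeling of $H$ with $u$ and $v$ marked gives a *complete* representation of $(u,v)$, one that determines the link up to isomorphism and is equal for isomorphic links.

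## 4 The power of WL tests on noisy graphs

This section states our results, which Table 1 summarizes. All proofs are in the appendix.

### 4.1 Constant noise makes logarithmic dimension sufficient

**Theorem 4.1.** *There are absolute constants $\sigma_0,C$ and a deterministic canonical labeling algorithm with the following property. Let $H$ have $n$ nodes, independent edges and noise level at least $\sigma_0$. With probability at least $1-1/n$, simultaneously for all node labelings of $H$:*

*(a) the link dimension of $H$ is at most $C\ln n$;*

*(b) the algorithm runs on $H$ in time $O(n^C)$.*

*In particular, complete representations of all links are computed in polynomial time.*

The algorithm does not know the edge probabilities. There is no upper bound on the degrees, and the deterministic part of $H$ is unrestricted. For example, the last model of Section 2.2 shows that any graph with a constant number of random bits attached to each node can, with high probability, be canonically labeled together with those bits in polynomial time.

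### 4.2 Logarithmic noise makes $1$-WL sufficient

The next bound does not depend on $n$.

**Theorem 4.2.** *For every $\varepsilon>0$ there is $\sigma_1$ such that the following holds. If $H$ has independent edges and noise level $\sigma\ge\sigma_1$, then for all nodes $u\ne v$,*
$$\Pr\big[c^{(3)}(u)=c^{(3)}(v)\big]\le e^{-(2-\varepsilon)\sigma}.$$
*Consequently, if $\sigma\ge(1+\varepsilon)\ln n$, then $c^{(3)}$ is injective with probability $1-o(1)$.*

Isolated nodes in $G(n,p)$ show that neither the constant $2$ nor the threshold $\ln n$ can be improved. Two rounds do not suffice for $G(n,p)$ with $np=\Theta(\log n)$ (Gaudio et al., 2022).

Above the threshold, all five tests compared by Hu et al. separate all links of the observed graph. The theorem also concerns their observation that $1$-WL cannot count common neighbors. The *$r$-hop enclosing subgraph* of a link is the subgraph induced by the nodes within distance $r$ of it, with its two ends marked.

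**Corollary 4.3.** *For each $r$ there is a fixed function of $\big(c^{(r+4)}(u),c^{(r+4)}(v)\big)$ that, under the hypotheses of Theorem 4.2, returns the $r$-hop enclosing subgraph of $(u,v)$ up to isomorphism, except with probability $b^2e^{-(2-\varepsilon)\sigma}$. Here $b$ is the number of nodes within distance $r+1$ of $\{u,v\}$ in the graph of pairs with $p_{xy}>0$.*

### 4.3 The bounds are tight for held-out links

**Theorem 4.4.** *(a) Fix $q\in(0,1)$ and $\delta\ge1$. For infinitely many $n$, some $n$-node labeled graph $G$ of minimum degree at least $\delta$ is such that $G_q$ has link dimension $\Omega(\log n)$ with probability $1-o(1)$.*

*(b) There is $c>0$ such that the following holds for infinitely many $N$, all $1\le\delta\le N$ and all $q\le c/\delta$. Some labeled graph $G$ with $n=N+\delta$ nodes and minimum degree at least $\delta$ is such that $G_q$ has link dimension at least $cn$ with probability $1-o(1)$.*

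| Noise level | What suffices to separate links | What can be necessary |
|---|---|---|
| small constant | dimension $O(n)$ | dimension $\Omega(n)$ |
| large constant | dimension $O(\log n)$ | dimension $\Omega(\log n)$ |
| at least $(1+\varepsilon)\ln n$ | three rounds of $1$-WL, within the observed graph | three rounds |

*Table 1: The three regimes. Each statement holds with high probability.*

## 5 Implementation by individualization and refinement

Running $k$-FWL with $k=\Theta(\log n)$ takes superpolynomial time. Our algorithm instead alternates between splitting the graph and *individualizing* nodes, that is, giving them new private labels. The main task is to choose these nodes.

### 5.1 States

A *state* is a set $K\subseteq V$ with an ordered equitable partition of $H[K]$, such that each node outside $K$ is adjacent to all or none of each class.

Its *disparity graph* $D$ (Anastos et al., 2025) is obtained from $H[K]$ as follows. For any two classes $C,C'$, complement the block $C\times C'$ if more than half of its ordered pairs are edges. When $C=C'$ we also complement the diagonal, so $D$ may have loops. Every block of $D$ is biregular and has density at most $1/2$.

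Adjacency in $H$ between different components of $D$ depends only on the classes. Each component, with the induced partition, is again a state. A state is *connected* if $|K|\ge2$ and $D$ is connected. A connected state has no singleton class, since such a node would be isolated in $D$.

### 5.2 Probes and routes

A *probe* is a pair $\pi=(y,y')$ of nodes in one class with $N(y)\ne N(y')$. Define
$$v_\pi=\mathbf 1_{N(y)}-\mathbf 1_{N(y')},\qquad S(\pi)=\operatorname{supp}v_\pi=N_D(y)\,\triangle\,N_D(y'),\qquad t(\pi)=|S(\pi)|.$$
By equitability, $t(\pi)\ge2$.

**Definition 5.1 (Route).** A *route* is a sequence of probes $\pi_i=(y_i,y_i')$, $1\le i\le r$, with $r\ge2$, such that:

- **(R1)** for $i\ge3$, both nodes of $\pi_i$ lie in $S(\pi_{i-2})\cup S(\pi_{i-1})$;
- **(R2)** every node lies in $N_D(y_i)$ for at most five indices $i$.

Its *anchor* is $(\pi_1,\pi_2)$ and its *weight* is $\sum_i\ln t(\pi_i)$. It *reaches* the nodes of $S(\pi_{r-1})\cup S(\pi_r)$.

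**Lemma 5.2.** *Every connected state has an anchor from which each node of $K$ is reached by some route.*

The *radius* $\rho$ of a connected state is the least number such that, from some anchor, each node of $K$ is reached by a route of weight at most $\rho$. Such an anchor is *optimal*. A *full route* is a route of weight exactly $\rho$ with an optimal anchor. Full routes exist by the minimality of $\rho$.

### 5.3 The algorithm

Start from $K=V$ with the stable $1$-WL partition. Each call returns an ordering of $K$. The *form* of an ordering consists of the adjacency matrix and the list of class indices in that order.

1. If $|K|=1$, return its node.
2. **Split.** If $D$ is disconnected, order each component recursively. Sort the components by their forms, using the class indices of the current state, and concatenate them.
3. **Phase.** Otherwise, for each full route, individualize its nodes in order, refine by $1$-WL on $H[K]$, and recurse. Return an ordering whose form in the current state is lexicographically least.

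A *branch* is a root-to-leaf path in the recursion tree. Its *weight* is the sum of the radii of its phases. Theorem 4.1 follows from the next bound.

**Theorem 5.3.** *There is an absolute constant $\sigma_0$ such that, if $H$ has independent edges and noise level at least $\sigma_0$, then with probability at least $1-1/n$ every branch, for every node labeling, has weight at most $5\ln n+1$.*

The proof compares a description length with a probability. The sets $S(\pi)$ can be read from $H$ without knowing any partition. As a result, the probes on a branch of weight $W$ have only $n^4e^{O(W)}$ possible descriptions. Each probe is also a coincidence, because its two nodes have the same degree and the same multiset of neighbor degrees. We show that these coincidences together cost a factor $e^{-\Lambda W}$ in probability, where $\Lambda$ can be made any constant by increasing $\sigma_0$.

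## 6 Related Work

Babai et al. (1980) proved that $1$-WL separates all nodes of almost every graph. Gaudio et al. (2022) showed that three rounds suffice for $G(n,p)$ with $(1+\varepsilon)\ln n/n\le p\le1/2$, and studied perturbations of a restricted class of graphs. Canonical labeling of $G(n,p)$ at all densities was completed by Verbitsky & Zhukovskii (2024) and Anastos et al. (2025).

The latter paper is closest to ours. For an arbitrary graph whose pairs are flipped with a common probability $p\le1/2$, it proves that stable $1$-WL separates all nodes when $p\ge(1+\varepsilon)\ln n/n$. It also gives polynomial-time canonical labeling when $p\ge100/n$. Theorem 4.2 contains the first result and bounds the number of rounds by three. Theorem 4.1 contains the second, with a larger constant in place of $100$. For worst-case inputs, canonical labeling takes quasipolynomial time (Babai, 2019), and a recent preprint states an isomorphism test in time $n^{o(\log n)}$ (arXiv:2612.39483).

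Several of our tools are known. Combining individualization with a decomposition into independent parts goes back to Corneil & Goldberg (1984). The halving argument in Appendix A follows the idea of Hopcroft (1971). Decoupling by Cauchy–Schwarz is familiar from Costello et al. (2006). The lower bounds are short applications of Cai et al. (1992) and O'Donnell et al. (2014), and the use of many small copies in Theorem 4.4(a) also appears in Anastos et al. (2025).

In graph learning, Zhang et al. (2021), Hu et al. (2022) and Lachi et al. (2025) compare link representations in the worst case. Shao et al. (2026) quantify link symmetry. Other work adds randomness to the model, through node features (Abboud et al., 2021), node dropout (Papp et al., 2021) or hyperedge dropout (Zhang et al., 2024). We study deterministic, invariant representations of an input that is already random. The use of WL colors as node identifiers in Corollary 4.3 is standard; see Rybicki et al. (2026) for distributed algorithms on random graphs.

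## 7 Conclusions

We have shown that a constant amount of independent noise per node reduces the WL dimension needed for complete link representations from linear to logarithmic, and makes such representations computable in polynomial time. Logarithmic noise makes $1$-WL sufficient.

The results concern exact discriminating power. They do not bound the width or sample size needed to train a GNN. Our constants are very large, and the noise condition must hold at every node, so the theorems do not apply directly to benchmarks with many low-degree nodes. Finding the least possible $\sigma_0$ remains open.

## A Proof of Lemma 5.2 and Theorem 5.3

We use four standard facts.

- **(F1)** If events $E_i$ depend on independent variables, and each variable affects at most $r$ of them, then $\Pr[\bigcap E_i]\le\prod\Pr[E_i]^{1/r}$ (Finner, 1992).
- **(F2)** A sum $X$ of independent Bernoulli variables with total variance $s$ satisfies $|\mathbb E e^{i\theta X}|\le e^{-s(1-\cos\theta)}$. By Fourier inversion, it takes each value with probability at most $s^{-1/2}$. If $s$ is large in terms of $\kappa$, it takes each residue modulo $\kappa$ with probability at least $1/(2\kappa)$.
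- **(F3)** A linear combination of $N$ independent fair bits with nonzero coefficients takes each value with probability at most $(N+1)^{-1/2}$ (Erdős, 1945).
- **(F4)** A $[0,1]$-valued variable with mean at least $\mu$ is at least $\mu/2$ with probability at least $\mu/2$.

### A.1 Routes exist and have short descriptions

*Proof of Lemma 5.2.* Let $C\times C_0$ be a block of $D$ with the largest density $\eta\in(0,1/2]$. Choose $b,b',b''\in C$ independently and uniformly. A fixed node of $C_0$ is $D$-adjacent to some but not all of them with probability $3\eta(1-\eta)>\eta$. Fix a choice for which the set $M_0$ of such nodes has size greater than $\eta|C_0|$.

Take $(b,b')$ and $(b,b'')$ as the anchor. If one of them is not a probe, replace it by the other. The two supports cover $M_0$.

Given $z\in K$, take a shortest $D$-path from $M_0$ to $z$, and let $C_0,\dots,C_m$ be the classes along it. Put $M_{i+1}=N_D(M_i)\cap C_{i+1}$, so that $z\in M_m$. Biregularity gives
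$$|M_{i+1}|/|C_{i+1}|\ge|M_i|/|C_i|>\eta.$$
Hence every node of $M_{i+1}$ has both a neighbor and a non-neighbor in $M_i$.

For any two nonconstant Boolean functions on a set, there are two points that both functions separate. Thus, for any $x,x'\in M_{i+1}$, there are $a,a'\in M_i$ with $x,x'\in S(a,a')$. We order them so that $a$ is $D$-adjacent to $x$.

Apply this backwards, starting from $x=x'=z$. We obtain probes $(a_i,a_i')$ in $M_i$ for $0\le i<m$. Preceded by the anchor, they satisfy (R1) and reach $z$. The walk $a_0,\dots,a_{m-1},z$ is a shortest path from $M_0$, so each node lies in at most three of the sets $N_D(a_i)$. The anchor adds two, which proves (R2). ∎

Define the *cost* of a finite sequence of positive integers $(i_j)$ as $\sum_j\ln(2i_j)$. Summing $\prod_j(2i_j)^{-2}$ over all sequences gives $\sum_{r\ge0}(\pi^2/24)^r<2$. Therefore
$$\text{at most }2e^{2x}\text{ sequences have cost at most }x.\tag{1}$$

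Given its anchor, a route is determined by its *address*. This lists $r$ and then, for each $i\ge3$, the positions of the two nodes of $\pi_i$ in the increasing enumeration of $S(\pi_{i-2})\cup S(\pi_{i-1})$. One further position specifies a reached node. Each position is at most the product of the two support sizes, and every support has size at least two. So a route of weight $x$, with or without a reached node, has an address of cost $O(x)$.

### A.2 A branch contains a triangular system

Fix a branch. Call the probes in its chosen routes *steps*, counted with repetitions. For a step $e=(y_e,y_e')$, write $v_e,S_e,t_e$ for the quantities of Section 5.2. The weight of $e$ is $\ln t_e$. Put
$$S_e^+=N_D(y_e)\setminus N_D(y_e'),$$
where $D$ belongs to the phase of $e$. The steps have four properties.

- **(B1)** The nodes $y_e,y'_e$ have the same degree and the same multiset of neighbor degrees in $H$. A node is the first node of at most five steps.
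- **(B2)** $|S_e^+|=t_e/2$. For each class $C$ of the phase of $e$, we have $|S_e^+\cap C|\le|C|/2$. Moreover, $v_e(z)\ne v_e(z')$ for $z\in C\cap S_e^+$ and $z'\in C\setminus S_e^+$.
- **(B3)** $v_e$ is constant on each class of each later phase.
- **(B4)** A node lies in at most five sets $S_e^+$ from one phase. It lies in at most $5k$ sets $S_e^+$ with $t_e\le2^k$ in total.

For (B1), every class lies in a class of the initial equitable partition. The count follows from (R2), since an individualized node belongs to no later connected state. Property (B2) holds because $y_e$ and $y_e'$ have equally many $D$-neighbors in $C$. Property (B3) holds because both nodes are individualized before refinement.

The first part of (B4) follows from (R2). For the second, suppose $z\in S_e^+\cap C$. By (B2) and (B3), any later class of $z$ has size at most $\min(t_e,|C|)/2$. Classes in a phase have size at least two. Hence $z$ lies in a set $S_e^+$ with $t_e\le2^k$ in at most $k$ phases.

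A *triangular system* is an ordered list of steps, each with a set $P_e$ of node pairs called *swaps*. All swaps in the system are pairwise disjoint, and each $\{z,z'\}\in P_e$ satisfies
$$v_e(z)\ne v_e(z'),\qquad v_f(z)=v_f(z')\quad\text{for all }f\text{ listed before }e.\tag{2}$$

**Lemma A.1.** *There is an absolute $c_0>0$ such that, for every $T\ge100$, the steps with $t_e\ge T$ contain a triangular system that has $|P_e|=\lceil\sqrt{t_e}\rceil$ and carries at least a $c_0$ fraction of their weight.*

*Proof.* Process these steps in increasing order of $t_e$. Let $Z$ be the set of nodes in the swaps chosen so far. Let $Z_j$ be the union of the supports of the steps accepted so far from phase $j$.

Accept a step $e$ from phase $j$ if there are $\lceil\sqrt{t_e}\rceil$ disjoint pairs outside $Z\cup Z_j$, each inside a class of phase $j$ and with exactly one node in $S_e^+$. Use them as $P_e$. List the accepted steps by phase, and within a phase in order of acceptance. Then (2) follows from (B2), (B3) and the avoidance of $Z_j$.

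It remains to bound the rejected weight. The classes of all phases, together with all singletons, form a laminar family. For $X\subseteq V$, let $X^*$ be the union of the members of this family that have more than an eighth of their nodes in $X$. The maximal such members are disjoint, so $|X^*|\le8|X|$. Also $X\subseteq X^*$.

Suppose that $e$ is rejected. If a class $C$ of its phase contains a node outside $Z^*\cup Z_j^*$, at most a quarter of $C$ lies in $Z\cup Z_j$. By (B2), at least $|C|/4$ nodes of $C\setminus S_e^+$ are then available, while $|C\cap S_e^+|\le|C|/2$. So at least half of $S_e^+\setminus(Z^*\cup Z_j^*)$ can be matched into admissible pairs. Rejection therefore implies
$$|S_e^+\cap(Z^*\cup Z_j^*)|\ge t_e/2-2\lceil\sqrt{t_e}\rceil\ge t_e/4.$$

The starred sets only grow. Consider them after all steps with $t_e\le2^k$ have been processed. By (B4),
$$\sum_{\substack{e\text{ rejected}\\t_e\le2^k}}\frac{t_e}{4}\le5k|Z^*|+5\sum_j|Z_j^*|\le\sum_{\substack{f\text{ accepted}\\t_f\le2^k}}\big(160k\sqrt{t_f}+40t_f\big).$$
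Multiply by $k2^{-k}$ and sum over $k\ge1$. A rejected step contributes at least $(\ln t_e)/8$ on the left, from $k=\lceil\log_2t_e\rceil$. An accepted step contributes $O(\ln t_f)$ on the right. ∎

### A.3 Triangular systems are unlikely to balance

Suppose that each node is painted red, green, blue or yellow. Consider a graph in which some green–blue and green–yellow pairs are independent random edges and all other pairs are fixed. Call a green node *lively* if its random pairs to blue nodes have total variance at least $\sigma_0/20$, and the same holds for yellow nodes.

**Lemma A.2.** *For each integer $M\ge1$ there is $s_0$ such that the following holds when $\sigma_0$ is large enough in terms of $M$. Let fixed vectors $v_e\in\mathbb Z^V$ and pairwise disjoint swaps satisfy (2). Suppose that all swap nodes are green and lively, and that $|P_e|\ge s_0$ for all $e$. Then*
$$\Pr\Big[\sum_{z:\deg z=d}v_e(z)=0\text{ for all }e\text{ and }d\Big]\le\prod_e|P_e|^{-M}.$$

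*Proof.* Put $\kappa=16M+2$, and let $\mathbf e[a]$ be the unit vector of $\mathbb R^{\mathbb Z_\kappa}$ at the residue of $a$. Let $X$ and $Y$ collect the random green–blue and green–yellow pairs. The event in the lemma implies the event $E(X,Y)$ that
$$\Phi_e(X,Y):=\sum_zv_e(z)\,\mathbf e[\deg z]=0\quad\text{for all }e.$$
For independent copies $X',Y'$, two applications of Cauchy–Schwarz give
$$\Pr[E]^4\le\Pr\big[E(X,Y)\cap E(X',Y)\cap E(X,Y')\cap E(X',Y')\big].$$

Form the alternating sum of the four values of $\Phi_e$. The degree of a node that is not green depends on at most one of $X$ and $Y$, so its terms cancel. A green node has degree $b_z+X_z+Y_z$, where $b_z$ is fixed and $X_z,Y_z$ count its random edges of the two kinds. Thus
$$\Pr[E]^4\le\Pr\Big[\sum_{z\text{ green}}v_e(z)g_z=0\text{ for all }e\Big],\tag{3}$$
where
$$g_z=\mathbf e[b_z+X_z+Y_z]-\mathbf e[b_z+X'_z+Y_z]-\mathbf e[b_z+X_z+Y'_z]+\mathbf e[b_z+X'_z+Y'_z].$$
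The vectors $g_z$ are independent, because each random pair has exactly one green endpoint.

The vectors $u_a=\mathbf e[a-1]-2\mathbf e[a]+\mathbf e[a+1]$, for $1\le a\le\kappa-2$, are linearly independent. By (F2), if $z$ is lively then $g_z$ takes each of the values $0,u_1,\dots,u_{\kappa-2}$ with probability at least $\gamma=(2\kappa)^{-4}$.

Distribute the swaps of each $P_e$ as evenly as possible among the indices $a$. For a swap $\{z,z'\}$ assigned to $a$, write the law of $(g_z,g_{z'})$ as a mixture. With probability $\gamma^2$ the swap is *a coin*, meaning that it is uniform on $\{(u_a,0),(0,u_a)\}$. Condition on which swaps are coins and on all other vectors $g_z$. Let $N_{e,a}$ count the coins of $P_e$ assigned to $a$.

By (2), equation $e$ in (3) does not depend on the coins of later steps. Reveal the coins in the order of the steps. Equation $e$ then prescribes the coefficient of each $u_a$ in the contribution of its own coins. By (F3), it holds with conditional probability at most $\prod_a(N_{e,a}+1)^{-1/2}$.

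The $N_{e,a}$ are independent binomial variables, and $\mathbb E(N_{e,a}+1)^{-1}\le\kappa/(\gamma^2|P_e|)$. Jensen's inequality gives
$$\Pr[E]^4\le\prod_e\Big(\frac{\kappa}{\gamma^2|P_e|}\Big)^{8M}\le\prod_e|P_e|^{-4M},$$
provided that $s_0\ge\kappa^2/\gamma^4$. ∎

### A.4 Proof of Theorem 5.3

For an integer $w\ge2$, let $B_w$ be the event that some labeling has a branch of weight in $(w-1,w]$. We prove
$$\Pr[B_w]\le n^4e^{-w}.\tag{4}$$
Summing over $w>5\ln n+1$ proves the theorem. The constants $\Lambda,M,T,\sigma_0$ will be chosen in this order, each large in terms of the earlier ones.

**Describing a branch.** List the four nodes of its first anchor and the number of phases. For each phase, give the address of its chosen route. If another phase follows, also give addresses of routes from the current anchor to the four nodes of the next anchor. These nodes lie in the current set $K$ and the current anchor is optimal. So all five routes can be taken of weight at most the current radius.

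The resulting integer sequence has cost at most $C_1w$, for an absolute constant $C_1$. Call any four nodes together with a sequence of cost at most $C_1w$ a *script*. By (1), there are at most $2n^4e^{2C_1w}$ scripts.

**Decoding from part of the graph.** Independently of $H$, *conceal* each pair of distinct nodes with probability $1/2$, and paint each node uniformly with one of the four paints. Make all these choices independently. Define two levels of information, both of which include these choices:

- $\mathcal I$ reveals $H$ on all unconcealed pairs;
- $\mathcal J$ reveals $H$ on all pairs except the concealed green–blue and green–yellow pairs.

The *visible support* of $(y,y')$ consists of the nodes $z\in N(y)\triangle N(y')$ for which neither $zy$ nor $zy'$ is concealed. Decode each script using visible supports in place of supports. This uses only $\mathcal I$.

Let $A_s$ be the event that script $s$ decodes successfully, and that the two nodes of each decoded step have equal degrees and equal multisets of neighbor degrees. Call $s$ *surprising* if $A_s$ occurs and
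$$\min\big(\Pr[A_s\mid\mathcal I],\ \Pr[A_s\mid\mathcal J]\big)\le e^{-\Lambda w}.$$
A fixed script is surprising with probability at most $2e^{-\Lambda w}$. Hence
$$\Pr[\text{some script is surprising}]\le4n^4e^{(2C_1-\Lambda)w}.\tag{5}$$

**A heavy branch yields a surprising script.** Fix a graph $H\in B_w$, a witnessing branch and its description. Each position in the description locates a node $z$ in the support of some probe $(y,y')$. Call $zy$ and $zy'$ *required*. There are at most $3C_1w$ required pairs.

Condition on the event that none is concealed, which has probability at least $2^{-3C_1w}$. Positions within visible supports are no larger than the original positions. So some script $s$ decodes to the steps of the branch, and $A_s$ occurs by (B1). We claim that $s$ is surprising with conditional probability at least $1/1280$.

Call a node *overused* if it lies in more than $\sigma_0$ required pairs. At most $6C_1w/\sigma_0$ nodes are overused. Call any node *lively* if its concealed pairs to blue nodes, and those to yellow nodes, each have total variance at least $\sigma_0/20$. Variances refer to the original probabilities $p_{xy}$.

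At a node that is not overused, the pairs that are not required have total variance at least $3\sigma_0/4$. Each has variance at most $1/4$ and counts toward the blue total independently with probability $1/8$. The same is true for yellow. By Chebyshev's inequality, the node is lively with probability at least $0.99$. This remains true after conditioning on the paints of any four nodes.

*Case 1: the steps with $t_e<T$ have weight at least $w/4$.* There are then at least $w/(4\ln T)$ steps. View the steps as the edges of an auxiliary graph. By (B1), its nontrivial components cover at least $w/(20\ln T)$ nodes. Choose $m\ge w/(60\ln T)$ disjoint pairs of nodes, each inside one component. On $A_s$, both nodes of each pair have the same degree.

For large $\sigma_0$, at most $m/2$ of these pairs contain an overused node. By Markov's inequality, with probability at least $1/2$, at least $m/4$ of the pairs contain a lively node.

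Given $\mathcal I$, such a pair has equal degrees with probability at most $(\sigma_0/20)^{-1/2}$. To see this, condition on all pairs at the other node and apply (F2). Each random edge affects at most two of these events. By (F1),
$$\Pr[A_s\mid\mathcal I]\le(\sigma_0/20)^{-m/16}\le e^{-\Lambda w}.$$

*Case 2: the steps with $t_e\ge T$ have weight at least $w/4$.* Lemma A.1 gives a triangular system of weight at least $c_0w/4$. Discard each step for which more than half of the swaps contain an overused node. The swaps are disjoint and $\ln t_e\le\sqrt{t_e}/2$, so the discarded weight is at most the number of overused nodes. Weight at least $c_0w/8$ remains.

Call a remaining step *active* if $y_e$ and $y_e'$ are red and at least $t_e^{1/4}$ of its swaps consist of lively green nodes. At least $\sqrt{t_e}/4$ of its swaps avoid $y_e$, $y_e'$ and the overused nodes. Given that $y_e,y_e'$ are red, each such swap consists of lively green nodes with probability at least $1/20$. For large $T$, (F4) shows that the step is active with probability at least $\frac1{16}\cdot\frac1{40}$. By (F4) again, the active steps have weight at least $2^{-14}c_0w$ with probability at least $1/1280$.

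The information $\mathcal J$ includes all pairs at red nodes, so it fixes $v_e$ for every active step. Apply Lemma A.2 to the active steps and their lively green swaps, taking $T\ge s_0^4$. For large $M$,
$$\Pr[A_s\mid\mathcal J]\le\prod_{e\text{ active}}t_e^{-M/4}\le\exp(-2^{-16}c_0Mw)\le e^{-\Lambda w}.$$

The branch has weight at least $w/2$, so one of the two cases applies. This proves the claim. Comparing with (5) gives
$$\Pr[B_w]\cdot\frac{2^{-3C_1w}}{1280}\le4n^4e^{(2C_1-\Lambda)w}.$$
The choice $\Lambda=5C_1+10$ yields (4). ∎

## B Proof of Theorem 4.1

**Correctness.** Each split reduces $|K|$, and each phase is followed by a split. So the recursion has depth at most $2n$.

We show by induction that isomorphic states return the same form. An isomorphism of states maps components to components and full routes to full routes, and it commutes with refinement. In a phase, the two states therefore have the same set of candidate forms. In a split, they have the same multiset of component forms, and the class indices determine all adjacency between components. The algorithm is thus a canonical labeling algorithm for all labeled graphs.

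From now on, assume the conclusion of Theorem 5.3 and put $W=5\ln n+1$.

**Running time.** Consider a connected state of radius $\rho$. By (1), each anchor starts $e^{O(\rho)}$ routes of weight at most $\rho$. Every node of $K$ has an address of cost $O(\rho)$ from an optimal anchor, so $|K|\le e^{O(\rho)}$. There are at most $|K|^4$ anchors. Hence there are at most $e^{C_2\rho}$ full routes, for an absolute constant $C_2$.

To find them, enumerate routes under increasing integer bounds on $\prod_it(\pi_i)$, until some anchor reaches all of $K$. This takes time $n^{O(1)}e^{O(\rho)}$.

By induction, a state whose branches have remaining weight at most $x$ has at most $|K|e^{C_2x}$ leaves below it. The whole tree has at most $ne^{C_2W}$ leaves. This proves (b).

**Link dimension.** Fix a link $(u,v)$ and run the algorithm with $u$ and $v$ marked. At a given state, let $\bar s$ list $u$, $v$ and the nodes individualized so far. Each step has weight at least $\ln2$, so $|\bar s|\le3W+2$. Let $\equiv$ refer to counting logic with $\lceil3W\rceil+6$ variables.

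For each state there are formulas $\alpha_i(z,x)$, with parameters $\bar s$ and three further variables, such that $\alpha_i(z,\cdot)$ defines the $i$th class for every $z\in K$. We build them along the branch. Individualization uses equality with a parameter, and refinement uses counting quantifiers. Adjacency in $D$ is a Boolean combination of adjacency in $H$ and class membership. The component of $z$ is defined by reachability, reusing two variables.

Suppose that $z\in K$ and $(H,\bar s,z)\equiv(H',\bar s',z')$. The same formulas define a partitioned set $K'\ni z'$ in $H'$. Replacing $z'$ by another node of $K'$ gives the same partitioned set, because this property is expressible with one more variable.

We claim that $H[K]$ and $H'[K']$ are isomorphic by a map that preserves classes. We argue by induction from the leaves, where both sets are singletons.

At a phase, choose any full route and append its nodes to $\bar s$. Extend $\bar s'$ accordingly by the extension property. The formulas of the child state refine corresponding classes of $K$ and $K'$. So the isomorphism given by induction also preserves the classes of the parent.

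At a split, form $D'$ on $K'$ by complementing the same blocks as in $K$. The extension property gives a bijection $g:K\to K'$ with $(H,\bar s,x)\equiv(H',\bar s',g(x))$. By induction, the components of $x$ and $g(x)$ induce isomorphic partitioned graphs. Each isomorphism type of component therefore covers equally many nodes in $K$ and $K'$, and so occurs equally often. Match the components by type. Adjacency between components follows the same rule in both graphs, so the component isomorphisms combine to prove the claim.

At the root, $K'=V'$, and the classes record the labels and the two marks. Hence $(H,u,v)\equiv(H',u',v')$ implies that the links are isomorphic. This proves (a). ∎

## C Proof of Theorem 4.2 and Corollary 4.3

Assume that $\varepsilon<1$ and that $\sigma$ is large. Put $V'=V\setminus\{u,v\}$ and
$$\tau=\lceil\ln^2\sigma\rceil,\qquad B=\lceil\sigma^{1/4}\rceil,\qquad k=\lceil\varepsilon\sigma/10\rceil.$$
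We reserve separate randomness for each of the three rounds.

**Reduction to fair coins.** Let $a_{xy}=\min(p_{xy},1-p_{xy})$. Declare each pair *free* independently with probability $2a_{xy}$. Decide free pairs by fair coins, and give all other pairs their more likely value. This generates $H$. We may couple the free set to contain two independent sets $R_1,R_2$, each of which includes $xy$ with probability $a_{xy}$, independently over pairs.

Let $X_0$ consist of the $x\in V'$ for which $ux$ or $vx$ is free. With $a=a_{ux}$ and $a'=a_{vx}$,
$$\Pr[x\in X_0]=2a+2a'-4aa'\ge2a(1-a)+2a'(1-a').$$
Hence $\mathbb E2^{-|X_0|}\le e^{-2\sigma+1/2}$. Let $X$ consist of the first $\min(|X_0|,\lceil3\sigma\rceil)$ nodes of $X_0$. Then $|X|\le4\sigma$ and
$$\mathbb E2^{-|X|}\le3e^{-2\sigma}.\tag{6}$$

Call a node of $V'$ *$i$-poor* if it has fewer than $\sigma/2$ neighbors in $R_i[V']$. By Chernoff's bound, this has probability at most $e^{-\sigma/10}$. For each $x\in X$ that is not $1$-poor, let $Y_x$ be its first $\lceil\sigma/2\rceil$ neighbors in $R_1[V']$.

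The set $X$ is independent of $R_1[V']$. The set $X\cup\bigcup_xY_x$ has at most $3\sigma^2$ nodes and is independent of $R_2[V']$. By (F1), except with probability $2(3\sigma^2)^{100}e^{-5\sigma}\le e^{-3\sigma}$, the first set has fewer than $100$ nodes that are $1$-poor and the second has fewer than $100$ that are $2$-poor.

Condition on such an outcome of the free set and of $R_1,R_2$. Remove the poor nodes from $X$ to obtain $X_1$, with $|X_1|\ge|X|-200$.

**Reserved pairs.** For each $x\in X_1$ in turn, choose a set $F_x\subseteq Y_x$ of $\tau$ nodes that are not $2$-poor, using no node more than $20\tau$ times. This is possible because at most $\sigma/5$ nodes ever reach that limit. Reserve the pairs $xy$ with $y\in F_x$, and one free pair among $ux,vx$. Each node of $V'$ lies in at most $22\tau$ reserved pairs.

**First round.** Expose all unreserved pairs, and let $b(y)$ be the degree of $y$ among them. Call $y\in V'$ *safe* if
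$$\lfloor b(y)/B\rfloor=\lfloor(b(y)+22\tau)/B\rfloor.$$

If $y$ is not $2$-poor, then $b(y)$ is a constant plus a sum of at least $\sigma/3$ fair bits. By unimodality and (F2), each residue modulo $B$ has probability $1/B+O(\sigma^{-1/2})$. So $y$ is unsafe with probability at most $\sigma^{-1/5}$. Two distinct such nodes have the same value of $\lfloor b/B\rfloor$ with probability at most $\sigma^{-1/5}$, as we see by conditioning on the pairs at one of them.

Call $x\in X_1$ *bad* if $\lfloor b/B\rfloor$ takes fewer than $\tau/4$ values on the safe nodes of $F_x$. In that case $F_x$ contains at least $\tau/2$ unsafe nodes, or at least $\lceil\tau/8\rceil$ disjoint pairs with equal values. By (F1),
$$\Pr[x\text{ is bad}]\le2^\tau\sigma^{-\tau/20}+(\tau^2\sigma^{-1/10})^{\lceil\tau/8\rceil}\le\sigma^{-\tau/100}.$$
Each coin affects at most $40\tau$ of these events. The probability that $X_1$ has $k$ bad nodes or $k$ unsafe nodes is therefore at most
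$$2^{4\sigma}\big(\sigma^{-k/4000}+\sigma^{-k/10}\big)\le e^{-3\sigma}.$$
Assume that neither occurs. The set $X_2$ of safe nodes of $X_1$ that are not bad has size at least $|X|-200-2k$.

Now expose the reserved pairs with an unsafe endpoint in $V'$. This determines the *level* $\lfloor\deg(y)/B\rfloor$ of every $y\in V'$. The level of $u$ has at most $4\sigma+1$ possible values. Fix one of them, $j$. We will take a union bound over $j$.

**Second round.** For $x\in V'$, let $\psi(x)$ be the multiset of levels other than $j$ among its neighbors in $V'$. For distinct $x,x'\in X_2$, condition on all pairs at $x'$. At least $\tau/4-2$ unexposed coins still join $x$ to nodes with distinct levels other than $j$. Thus
$$\Pr[\psi(x)=\psi(x')]\le2^{2-\tau/4}.$$
By (F1), the probability that $X_2$ contains $k$ disjoint pairs with equal $\psi$ is at most
$$(4\sigma)^{2k}\,2^{(2-\tau/4)k/2}\le e^{-3\sigma}.$$
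Expose all remaining pairs inside $V'$, which determines $\psi$. Outside this exceptional event, $\psi$ takes at least $|X|-200-4k$ values on $X_2$.

**Third round.** Suppose that $c^{(3)}(u)=c^{(3)}(v)$ and that $u$ has level $j$. Then $v$ also has level $j$, so $c^{(2)}(x)$ determines $\psi(x)$ for every $x\in V'$. Since $c^{(2)}(u)=c^{(2)}(v)$, each value of $\psi$ occurs equally often in $N(u)\cap V'$ and $N(v)\cap V'$.

This gives one equation for each value taken on $X_2$. These equations involve disjoint nonempty sets of unexposed fair coins, with coefficients $\pm1$. They all hold with probability at most $2^{200+4k-|X|}$. Summing over $j$ and using (6),
$$\Pr[c^{(3)}(u)=c^{(3)}(v)]\le2e^{-3\sigma}+(4\sigma+1)\big(e^{-3\sigma}+3\cdot2^{200+4k}e^{-2\sigma}\big)\le e^{-(2-\varepsilon)\sigma}.$$
The second assertion follows by a union bound over $u,v$, because $(2-\varepsilon)(1+\varepsilon)>2$. ∎

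*Proof of Corollary 4.3.* The two given colors determine the set of $c^{(4)}$-colors within distance $r$ of $\{u,v\}$. Each $c^{(4)}(x)$ determines $l(x)$, $c^{(3)}(x)$ and the $c^{(3)}$-colors of the neighbors of $x$. Build a graph on these $c^{(3)}(x)$, with the indicated labels and adjacencies, and mark $c^{(3)}(u)$ and $c^{(3)}(v)$. This is the enclosing subgraph whenever $c^{(3)}$ is injective within distance $r+1$ of $\{u,v\}$. Apply Theorem 4.2 to each pair of the $b$ nodes. ∎

## D Proof of Theorem 4.4

If $H$ and $H'$ are non-isomorphic but $k$-FWL-indistinguishable, the extension property matches each link of $H$ with an indistinguishable link of $H'$. So $H$ has link dimension greater than $k$.

**(a)** Cai et al. (1992) construct non-isomorphic connected labeled graphs $X,X'$ of bounded degree on $m$ nodes that are indistinguishable in dimension $\Omega(m)$. Add $O(\delta m)$ edges to $X$ to make its minimum degree at least $\delta$. After random deletion, this graph becomes exactly $X$ with probability at least $e^{-\beta m}$, where $\beta=\beta(q,\delta)>0$.

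Let $G$ consist of $\lceil e^{2\beta m}\rceil$ disjoint copies, so that $m=\Theta(\log n)$. With probability $1-o(1)$, some component of $G_q$ equals $X$. Replacing it by $X'$ gives a non-isomorphic graph that is indistinguishable from $G_q$ in dimension $\Omega(m)$.

**(b)** We use Theorem 1.1 and Remark 3.1 of O'Donnell et al. (2014). Their sum-of-squares lower bound implies one for the Sherali–Adams hierarchy, and hence for counting logic (Atserias & Maneva, 2013). The resulting statement is as follows. There are $\alpha,\beta>0$ such that, for infinitely many $N$, two $N$-node graphs $X,X'$ with at most $\beta N$ edges each satisfy the same counting sentences with $\alpha N$ variables. Yet every bijection from $X$ to $X'$ maps at least $\alpha N$ edges to non-edges.

Add to each graph $\delta$ nodes with private labels, adjacent to all its original nodes. The resulting graphs $G,G'$ have minimum degree at least $\delta$ and remain equivalent. The expected number of deleted edges in $G$ is at most $c(\beta+1)N$. For small $c$, Chernoff's bound shows that the deleted set $F$ has size at most $\alpha N/8$ with probability $1-o(1)$.

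List the endpoints of $F$ as a tuple. The extension property gives an equivalent tuple in $G'$, and hence a corresponding edge set $F'$. Adjacency in $G-F$ and $G'-F'$ is definable from these parameters. The two graphs therefore satisfy the same counting sentences with $\alpha N/2$ variables.

They are not isomorphic, since an isomorphism would map all but at most $|F|$ edges of $X$ to edges of $X'$. As $n\le2N$, the link dimension is at least $cn$ for small enough $c$. ∎
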